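\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lt}{{\mathcal{L}^2}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{^\top}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\allowdisplaybreaks

\title{Convergence and Optimality of Tensor Decomposition\\ with Unaligned Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

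\begin{document}
\maketitle

\begin{abstract}
This paper analyzes RKHS-TD, the alternating algorithm of Tang, Kolda and Zhang for canonical polyadic (CP) decomposition with subject-specific observation times. Their convergence theorem treats rank one, zero penalty and small residuals. We prove local linear convergence for every rank, with or without a penalty, on any design that satisfies an identifiability condition. Under Gaussian noise, which need not be small, the error of the feature and time factors tends to zero as subjects are added, even with a bounded number of visits per subject. For random visit times, we add a spectral initialization and a screening step and obtain a polynomial-time method that attains the minimax rate over Sobolev classes, with no logarithmic loss, from two visits per subject. We also show that linear convergence is the correct order: the quadratic rate stated in the earlier theorem fails for unaligned observations.
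\end{abstract}

\section{Introduction}\label{sec:intro}

Longitudinal studies often record $p$ features on each of $n$ subjects, at times that differ from one subject to the next. Such data form a tensor with two tabular modes and one functional mode. A CP model for it reads
\begin{equation}\label{eq:model}
\mathcal X_{ij}(t)=\sum_{r=1}^R (a_r)_i\,(b_r)_j\,\xi_r(t)+\mathcal Z_{ij}(t),\qquad i\in[n],\ j\in[p],\ t\in T_i,
\end{equation}
where $T_i\subset[0,1]$ is the set of visit times of subject $i$ and each $\xi_r$ lies in a reproducing kernel Hilbert space (RKHS) $\cH$. The observations are \emph{unaligned} when the $T_i$ are not all equal.

Tang, Kolda and Zhang \cite{TKZ} fit \eqref{eq:model} by RKHS-TD, which alternates least squares in the tabular modes with kernel ridge regression in the functional mode. Theorem~1 of the arXiv version of \cite{TKZ} concerns $R=1$ and zero penalty. It states that, when the initial error $\varepsilon_0$ and the largest residual $z_{\max}$ are small, the error after $h$ sweeps satisfies
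\begin{equation}\label{eq:old}
\varepsilon_h\lesssim \max\{C_2\varepsilon_0-C_3z_{\max},0\}^{2^h}+z_{\max}.
\end{equation}
Besides higher ranks, this statement leaves out two common situations.

\begin{Example}\label{ex:disjoint}
If visit times are recorded precisely, no two subjects share one. Without a penalty, multiplying $\xi_r$ by a constant on $T_i$ and dividing $(a_r)_i$ by that constant leaves the fit unchanged. Only smoothness links the subjects, so the analysis must include the penalty.
\end{Example}

\begin{Example}\label{ex:few}
A large cohort may have two or three noisy visits per subject. Then $z_{\max}$ is not small, and the loadings $(a_r)_i$ cannot be estimated consistently. Such incidental parameters can bias the estimates of the shared parameters \cite{NS}, which here are $b_r$ and $\xi_r$.
\end{Example}

We give a theory that covers both situations at any rank. Write $N=\sum_i|T_i|$ and normalize $\|b_r\|=1$. Theorem~\ref{thm:main} treats fixed visit times. Under Gaussian noise of variance $\sigma^2$, RKHS-TD with penalty $\lambda\ge0$, started near the truth, satisfies
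\[
\varepsilon_h^2\lesssim \rho^{2h}\varepsilon_0^2+\lambda+\frac{\sigma^2(p+d)}{N},\qquad \rho<1,
\]
where $d$ is an effective dimension of $\cH$. The $nR$ subject loadings contribute no term, and the constants depend only on the rank and a condition number. The theorem also covers deterministic residuals. Proposition~\ref{prop:rate} shows that $\rho^h$ cannot be replaced by the doubly exponential term in \eqref{eq:old}.

Theorem~\ref{thm:random} treats random visit times and does not assume a good starting point. For a Sobolev space of order $\nu$, and at least two visits per subject, it gives the squared error
\begin{equation}\label{eq:rate}
\frac{\sigma^2p}{N}+\Big(\frac{\sigma^2}{N}\Big)^{2\nu/(2\nu+1)}
\end{equation}
for the shared factors after logarithmically many sweeps. Theorem~\ref{thm:lower} shows that no estimator has a better rate.

\subsection{Literature Review}

Han, Shi and Zhang \cite{HSZ} proved error bounds for the functional CP model when all subjects share one time grid. Algorithms for unaligned data appear in \cite{TKZ,LKZW,BK}, and a covariance-based method in \cite{SLT}. Tan, Shi and Zhang \cite{TSZ} analyzed an alternating kernel method for irregularly sampled curves, without a feature mode. To our knowledge, the bounds in \cite{HSZ,TSZ} vanish only as the number of visits per subject grows, and no optimal rate was known for \eqref{eq:model} with unaligned observations. In functional principal component analysis, it is known that eigenfunctions can be estimated at optimal rates from few visits per subject; see \cite{HMW} and the recent work \cite{YY}. Those results rest on covariance estimation and do not concern CP factors or the iterates of RKHS-TD.

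For tabular tensors, Uschmajew \cite{Usch} proved local linear convergence of alternating least squares by factoring out the scaling ambiguity and comparing with a Gauss--Seidel iteration. We follow that idea, and bound the Gauss--Seidel rate by a standard subspace correction argument (see \cite{XZ}). Quantitative results for fully observed tensors are given in \cite{HINW,TCKZ}, and for randomly missing entries in \cite{JO,CLPC}. They do not apply to Example~\ref{ex:disjoint}, in which each time slice contains one subject. The link between rank-one alternating minimization and averaging on a graph, which underlies Proposition~\ref{prop:rate}, is due to Gamarnik and Misra \cite{GM} and Liu and Olshevsky \cite{LO}.

Least squares is known to remain consistent in linear models with incidental parameters and isotropic noise \cite{And}. Our main technical step, Lemma~\ref{lem:gauss}, is a non-asymptotic form of that cancellation which is uniform over an RKHS and allows each subject its own design. Our initialization combines products of distinct visits, as in \cite{YMW}, with Jennrich's simultaneous diagonalization (see \cite{LRA}).

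\section{Notation and Preliminaries}\label{sec:notation}

Let $m_i=|T_i|$, $T=\bigcup_iT_i$ and $\ell=\log(3pN)$. Put $A=[a_1,\dots,a_R]$, $B=[b_1,\dots,b_R]$ and $\Xi=(\xi_1,\dots,\xi_R)$. We write $A_i\in\RR^R$ for the $i$th row of $A$, taken as a column vector. The symbols $*$ and $^+$ denote the entrywise product and the pseudoinverse. Let $y_{it},z_{it}\in\RR^p$ have entries $\mathcal X_{ij}(t)$ and $\mathcal Z_{ij}(t)$, and let $y_i,z_i\in\RR^{pm_i}$ stack them over $t\in T_i$.

For arrays indexed by visits, set $\langle v,v'\rangle_N=N^{-1}\sum_i\sum_{t\in T_i}\langle v_{it},v'_{it}\rangle$. This also applies to functions, which depend only on $t$, and to vectors or matrices with $n$ rows, which depend only on $i$. The kernel $\KK$ of $\cH$ is continuous on $[0,1]^2$. For $\mu\ge0$ define
\[
\|f\|_\mu^2=\|f\|_N^2+\mu\|f\|_\cH^2,\qquad
d_\mu=\max\Big\{1,\ \max_{t\in T}\sup_{\|f\|_\mu\le1}f(t)^2\Big\}.
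\]
For vectors and matrices of functions, squared norms are summed over the entries. When $\mu=0$ we identify functions that agree on $T$. By definition, $d_\mu\le N$, $d_\mu$ is nonincreasing in $\mu$, and $\mu d_\mu$ is nondecreasing.

For $E\in\cH^{p\times R}$, let $E_i\in\RR^{pm_i\times R}$ stack the matrices $E(t)$, $t\in T_i$. For $V\in\RR^{n\times R}$, let $E\cdot V$ be the array $(E(t)V_i)_{i,t}$. With $W=[\xi_1b_1,\dots,\xi_Rb_R]$, model \eqref{eq:model} becomes $y_i=W_iA_i+z_i$. We set $S_i=W_i\T W_i$ and let $P_i$ be the orthogonal projector onto the range of $W_i$.

The loss of candidate factors is $L(A',B',\Xi')=\|y-W'\cdot A'\|_N^2$, where $W'$ is formed from $B'$ and $\Xi'$. Algorithm~\ref{alg:td} restates RKHS-TD, allowing the penalty to vary between sweeps. A constant $\lambda_h=\lambda$ gives exactly the algorithm of \cite{TKZ}, with their $\lambda'$ equal to $N\lambda/n$.

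\begin{algorithm}[ht]
\caption{RKHS-TD \cite{TKZ}}\label{alg:td}
\begin{algorithmic}[1]
\Require Data; initial factors $\hat B,\hat\Xi$; penalties $\lambda_1,\lambda_2,\dots$
\For{$h=1,2,\dots$}
\State $\hat A\gets\argmin_{A'}L(A',\hat B,\hat\Xi)$; scale its columns to unit length.
\State $\hat B\gets\argmin_{B'}L(\hat A,B',\hat\Xi)$; scale its columns to unit length.
\State $\hat\Xi\gets\argmin_{\Xi'}L(\hat A,\hat B,\Xi')+(\lambda_h/n)\sum_r\|\xi'_r\|_\cH^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of RKHS-TD with Fixed Visit Times}\label{sec:fixed}

\subsection{Convergence at General Rank}

We use two assumptions with a common constant $\kappa\ge1$.

\begin{assumption}\label{as:size}
For some $m\ge1$ and all $i,r$, we have $m\le m_i\le\kappa m$ and
\[
|A_{ir}|\le\kappa,\quad \|a_r\|^2\ge n/\kappa,\quad \|b_r\|=1,\quad \|\xi_r\|_\cH\le\kappa,\quad \max_{t\in T}|\xi_r(t)|\le\kappa,\quad S_i\succeq (m_i/\kappa)I .
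\]
\end{assumption}

The condition on $S_i$ is the rank-$R$ form of the first nonsingularity condition in \cite[Theorem~1]{TKZ}. A perturbation $(U,f)\in\RR^{p\times R}\times\cH^R$ of $(B,\Xi)$ changes $W$, to first order, by $\dot W=[\xi_ru_r+f_rb_r]_{r=1}^R$. The part of this change that the loadings cannot absorb is measured by
\[
\mathcal I(U,f)=\frac1N\sum_i\|(I-P_i)\dot W_iA_i\|^2 .
\]
To exclude rescalings, we call $(U,f)$ \emph{normalized} if $u_r\T b_r=0$ and $\langle f_r,\xi_r\rangle_N=0$ for all $r$.

\begin{assumption}[Identifiability at level $\lambda$]\label{as:gap}
Every normalized $(U,f)$ satisfies
\[
\mathcal I(U,f)+\lambda\|f\|_\cH^2\ge\kappa^{-1}\big(\|U\|_\F^2+\|f\|_\lambda^2\big).
\]
\end{assumption}

This assumption does not involve the noise. We verify it for connected rank-one designs in Remark~\ref{rem:old}, and for random designs of any rank in Lemma~\ref{lem:design}.

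Given a reference matrix $\tilde A$, the error after sweep $h\ge1$ is
\[
\varepsilon_h=\inf\big(\|\hat A-\tilde A\|_N^2+\|\hat B-B\|_\F^2+\|\hat\Xi-\Xi\|_{\lambda_h}^2\big)^{1/2}.
\]
The infimum is over the rescalings of columns that preserve each term $\hat a_r\circ\hat b_r\circ\hat\xi_r$. The initial error $\varepsilon_0$ is defined likewise at a level $\lambda_0$, with the first summand omitted.

\begin{theorem}\label{thm:main}
There are $c,C>0$ and $\rho\in(0,1)$, depending only on $R$ and $\kappa$, with the following property. Let Assumptions~\ref{as:size} and~\ref{as:gap} hold for some $\lambda\ge0$, and let $d\ge d_\lambda$. Call a run of Algorithm~\ref{alg:td} admissible if
\[
d_{\lambda_0}(\varepsilon_0^2+\lambda_0)\le c\qquad\text{and}\qquad \max\{\lambda,\rho^2\lambda_{h-1}\}\le\lambda_h\le\lambda_{h-1}\quad(h\ge1).
\]
In each of the two cases below, every admissible run has uniquely solvable updates and satisfies
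\begin{equation}\label{eq:main}
\varepsilon_h\le C\big(\rho^h\varepsilon_0+\sqrt{\lambda_h}+\delta\big)\qquad\text{for all }h\ge1 .
\end{equation}
\begin{itemize}
\item[(a)] The residual $z$ is arbitrary with $d\|z\|_N^2\le c$. Here $\tilde A=A$ and $\delta=\|z\|_N$.
\item[(b)] The entries of $z$ are independent $\operatorname{Normal}(0,\sigma^2)$, with $\sigma^2\le\kappa m$ and $\sigma^2d(p\ell^3+d)\le cN$. Here
\[
\tilde A_i=W_i^+y_i,\qquad \delta^2=\sigma^2(p+d)/N .
\]
The conclusion holds for all admissible runs on one event of probability at least $1-N^{-1}-e^{-d}$.
\end{itemize}
\end{theorem}

\begin{remark}
In (b), $\tilde A$ is the least squares estimate of an oracle that knows $B$ and $\Xi$. Its mean squared error is of order $\sigma^2/m$, which may be a large constant, and none of this error appears in \eqref{eq:main}. The constant penalty $\lambda_h=\lambda$ is allowed in both cases. A decreasing penalty enlarges the guaranteed basin, whose radius $\sqrt{c/d_{\lambda_0}}$ depends on the starting level only.
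\end{remark}

\begin{remark}\label{rem:old}
Consider the setting of \eqref{eq:old}, with $R=1$, $\lambda=0$, and all $(a_1)_i$ and $\xi_1(t)$, $t\in T$, nonzero. The \emph{design graph} joins subject $i$ to each $t\in T_i$. If $(U,f)$ is normalized and $\mathcal I(U,f)=0$, then $U=0$ and $f_1/\xi_1$ is constant on each $T_i$. If the graph is connected, this forces $f_1=0$ on $T$. Both assumptions then hold for some $\kappa$, and (a) gives $\varepsilon_h\lesssim\rho^h\varepsilon_0+\|z\|_N$. The root mean square residual $\|z\|_N$ is at most $\sqrt p\,z_{\max}$.
\end{remark}

\subsection{Sharpness of the Linear Rate}

We next show that both connectedness and the linear rate in Remark~\ref{rem:old} are necessary. Let $R=1$, $\lambda_h=0$, $z=0$ and $|T|\ge2$, and drop the index $r$, so that $a_i$ is the $i$th entry of $a$. Suppose that the kernel matrix on $T$ is invertible and that all $a_i$ and $\xi(t)$, $t\in T$, are nonzero. Draw a visit $(\mathsf i,\mathsf t)$ with probability proportional to $a_i^2\xi(t)^2\mathbf 1\{t\in T_i\}$. Let $\varrho$ be the largest eigenvalue of
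\[
Kg=\EE\big[\,\EE[g(\mathsf t)\mid\mathsf i]\,\big|\,\mathsf t\,\big]
\]
on the functions $g$ with $\EE g(\mathsf t)=0$, with the norm $\|g\|^2=\EE g(\mathsf t)^2$. Write the $h$th functional iterate on $T$ as a multiple of $\xi(1+g_h)$ with $\EE g_h(\mathsf t)=0$.

\begin{proposition}\label{prop:rate}
We have $\varrho=0$ if and only if the observations are aligned, and $\varrho=1$ if and only if the design graph is disconnected. If $\varrho>0$, there are starting points arbitrarily close to the truth for which $\|g_h\|^{1/h}\to\varrho$.
\end{proposition}

For instance, constant factors with $T_1=\{t_1,t_2\}$ and $T_2=\{t_2,t_3\}$ give $\varrho=1/2$, with eigenvector $(1,0,-1)$. The hypotheses of \cite[Theorem~1]{TKZ} hold here with $z_{\max}=0$, so \eqref{eq:old} is false as stated. Its proof bounds a sum of products by the product of the absolute values of two sums, which is not valid in general.

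\section{Optimality of RKHS-TD with Random Visit Times}\label{sec:random}

Angles between functions are taken in $\Lt=\mathcal L^2([0,1])$. Let $\Theta_\kappa$ be the class of factors such that
\begin{gather*}
|A_{ir}|\le\kappa,\qquad A\T A\succeq(n/\kappa)I,\qquad \|b_r\|=1,\qquad B\T B\succeq I/\kappa,\\
\|\xi_r\|_\cH\le\kappa,\qquad\|\xi_r\|_\infty\le\kappa,\qquad \sin\angle(\xi_r,\xi_s)\ge1/\kappa\quad(r\ne s),
\end{gather*}
and the set $\mathcal A=\{t:\min_r|\xi_r(t)|\ge1/\kappa\}$ has measure at least $1/\kappa$. The factors need not be nearly orthogonal, and the functions may change sign.

\begin{assumption}\label{as:random}
The factors lie in $\Theta_\kappa$, and $2\le m\le m_i\le\kappa m$. The visit times are independent and uniform on $[0,1]$. The entries of $z$ are independent $\operatorname{Normal}(0,\sigma^2)$ and independent of the times.
\end{assumption}

We require two visits because, with one visit per subject, the loadings absorb any change between nonvanishing time factors. The population counterparts of $\|\cdot\|_\mu$ and $d_\mu$ are
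\[
\|f\|_{*,\mu}^2=\|f\|_\Lt^2+\mu\|f\|_\cH^2,\qquad D_\mu=\max\Big\{1,\sup_{\|f\|_{*,\mu}\le1}\|f\|_\infty^2\Big\}.
\]

\subsection{Computation via Spectral Initialization}

Fix a small constant $\lambda_0$. Let $\phi=(\phi_1,\dots,\phi_k)\T$ list the $\Lt$-orthonormal Mercer eigenfunctions of $\KK$ with eigenvalues larger than $\lambda_0$. Algorithm~\ref{alg:full} first finds rough factors in their span. It then sets aside the subjects whose visits fall mostly near the zeros of some $\xi_r$, since their least squares problems are ill conditioned. If a step is undefined, the output is arbitrary.

\begin{algorithm}[ht]
\caption{RKHS-TD with Spectral Initialization and Screening}\label{alg:full}
\begin{algorithmic}[1]
\Require Data; rank $R$; constants $\kappa,\rho,\lambda_0$; final penalty $\lambda$
\State Split each $T_i$ at random into $T_i'$ and $T_i''$, of sizes $\lfloor m_i/2\rfloor$ and $\lceil m_i/2\rceil$. Let $Y_i',Y_i''\in\RR^{p\times k}$ be the averages of $y_{it}\phi(t)\T$ over the two parts.
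\State Define $M(g,g')=n^{-1}\sum_i(Y_i'g)(Y_i''g')\T$. Draw independent standard Gaussian $g,g'\in\RR^k$. Let $H=M(g,g')\,[M(g',g')]_R^+$, where $[\cdot]_R$ is the best rank-$R$ approximation.
\State Let $B^{(0)}$ consist of unit eigenvectors of $H$ for its $R$ eigenvalues of largest modulus.
\State Let $v_r\T$ be row $r$ of $(B^{(0)})^+$, and $\hat\gamma_r$ a leading unit left singular vector of $n^{-1}\sum_i(Y_i')\T v_rv_r\T Y_i''$. Round its entries to the nearest multiples of $\sqrt{\lambda_0/k}$ and set $\xi_r^{(0)}=\hat\gamma_r\T\phi$.
\State Let $\cN=\{i:\min_r m_i^{-1}\sum_{t\in T_i}\xi^{(0)}_r(t)^2\ge\tau\}$, where $\tau=1/(24\kappa^5)$.
\State Run Algorithm~\ref{alg:td} on the subjects in $\cN$ from $(B^{(0)},\Xi^{(0)})$, with $\lambda_h=\max\{\lambda,\rho^{2h}\lambda_0\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Time Complexity.} The functions $\phi$ do not depend on the data. Given them, Steps 1--5 cost $O(Np+np^2+p^3)$ flops for fixed $R$ and $k$. A sweep costs $O(pR^2|T|^2N)$ flops \cite{TKZ}, and $O(\log(1/\lambda))$ sweeps suffice.

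\subsection{Upper and Lower Bounds}

We measure the error of the shared factors by
\[
\err(\hat B,\hat\Xi)=\min_{\pi}\sum_{r=1}^R\big\{\sin^2\angle(\hat b_{\pi(r)},b_r)+\sin^2\angle(\hat\xi_{\pi(r)},\xi_r)\big\},
\]
where $\pi$ ranges over the permutations of $[R]$.

\begin{theorem}\label{thm:random}
For each $\beta\in(0,1)$ there are $\lambda_0,\rho\in(0,1)$ and $c,C>0$, depending only on $(R,\kappa,\KK,\beta)$, with the following property. Suppose that Assumption~\ref{as:random} holds, $n\ge C$, $0<\lambda\le\lambda_0$, $\sigma^2\le\kappa m$, and
\begin{equation}\label{eq:size}
D_\lambda\big\{\ell+\sigma^2(p\ell^3+D_\lambda)\big\}\le cN .
\end{equation}
Then, with probability at least $1-\beta$, every iterate of Algorithm~\ref{alg:full} with $h\ge C\log(1/\lambda)$ satisfies
\[
\err(\hat B,\hat\Xi)\le C\big\{\lambda+\sigma^2(p+D_\lambda)/N\big\}.
\]
\end{theorem}

\begin{Example}[Sobolev spaces]\label{ex:sob}
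Let $\cH$ be the Sobolev space of integer order $\nu\ge1$, with any equivalent Hilbert norm. The Bernoulli kernel of \cite{TKZ} has $\nu=2$. The interpolation inequality $\|f\|_\infty\lesssim\|f\|_\Lt^{1-1/(2\nu)}\|f\|_\cH^{1/(2\nu)}$ gives $D_\lambda\lesssim\lambda^{-1/(2\nu)}$. The choice $\lambda=(\sigma^2/N)^{2\nu/(2\nu+1)}$ therefore yields the rate \eqref{eq:rate}, and \eqref{eq:size} holds whenever
\[
C(\ell/N)^{2\nu}\le\lambda\le c/(p\ell^3).
\]
In particular, for any fixed $p$, $\sigma>0$ and $m\ge2$, the error is $O(n^{-2\nu/(2\nu+1)})$ in probability as $n\to\infty$.
\end{Example}

\begin{theorem}\label{thm:lower}
Let $\cH$ be as in Example~\ref{ex:sob}, and let the data follow Assumption~\ref{as:random}. There are $\kappa_0,c>0$, depending only on $R$ and $\KK$, such that if $\kappa\ge\kappa_0$, $\min\{n,p\}\ge R$ and $0<\sigma^2p\le N$, then every estimator satisfies
\[
\sup_{\Theta_\kappa}\mathbb P\Big[\err(\hat B,\hat\Xi)\ge c\Big\{\frac{\sigma^2p}{N}+\Big(\frac{\sigma^2}{N}\Big)^{2\nu/(2\nu+1)}\Big\}\Big]\ge\frac18 .
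\]
\end{theorem}

\section{Discussions}

We have shown that RKHS-TD converges linearly at any rank, and that a suitably initialized version estimates the shared factors at the minimax rate from two visits per subject.

Several limitations remain. Theorem~\ref{thm:main} is local, and we do not analyze random starting points. The dependence of the constants on $R$ and $\kappa$ is not tracked, and the tuning of Algorithm~\ref{alg:full} uses both. We do not claim that \eqref{eq:size} is the weakest possible sample size condition. Optimality is proved for the sum of the errors in $B$ and $\Xi$, not for each separately. Finally, the cancellation in Lemma~\ref{lem:gauss} uses isotropic noise, so correlated noise and the general losses of \cite{TKZ} may require a bias correction.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary materials}\end{center}

\section{Concentration Inequalities}

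We use three standard tools. The constants in this section are absolute.

\paragraph{(T1)} Let $Z_i$ be independent centered $D\times D$ matrices with $\|Z_i\|\le b$. Suppose that $\|\sum\EE Z_iZ_i\T\|$ and $\|\sum\EE Z_i\T Z_i\|$ are at most $v$. Then $\|\sum Z_i\|\le C(\sqrt{vu}+bu)$ with probability at least $1-2De^{-u}$ \cite[Theorem~6.1.1]{Tropp}.

\paragraph{(T2)} Let $X_l$ be finitely many independent positive semidefinite operators on a separable Hilbert space, with $\|X_l\|\le b$ and $\Sigma=\sum\EE X_l$ of finite trace. For $\eta>0$, with probability at least $1-C(1+\operatorname{tr}\Sigma/\eta)e^{-c\eta/b}$,
\[
\tfrac12\Sigma-\eta I\preceq\textstyle\sum_lX_l\preceq\tfrac32\Sigma+\eta I .
\]
This is the intrinsic-dimension Bernstein inequality \cite[Theorem~7.7.1]{Tropp} at deviation $1/2$, applied to the centered versions of $\pm(\Sigma+\eta I)^{-1/2}X_l(\Sigma+\eta I)^{-1/2}$. The variance bound is $(b/\eta)\{\Sigma(\Sigma+\eta I)^{-1}+ee^*\}$ for any unit vector $e$. The infinite-dimensional case follows by taking increasing finite-dimensional compressions.

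\paragraph{(T3)} If $Z$ is a standard Gaussian $p\times N$ matrix and $F$ is a bounded linear map from a Hilbert space to $\RR^N$, then $\EE\|ZF\|\le C(\sqrt p\|F\|+\|F\|_\F)$, by Chevet's inequality. A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b\sqrt{2u}$ with probability at most $e^{-u}$. See \cite{Ver} for both facts. Also, a centered Gaussian vector $g$ satisfies $\mathbb P(\|g\|^2>u\,\EE\|g\|^2)\le2e^{-u/4}$, since Jensen's inequality gives $\EE\exp\{\|g\|^2/(4\EE\|g\|^2)\}\le\sqrt2$.

\section{Proof of Theorem~\ref{thm:main}}

In this section, constants depend only on $R$ and $\kappa$ and may change between occurrences. We assume $\lambda\le1$, as otherwise no run is admissible.

Let $x=(V,U,f)$ stand for the factors $(\tilde A+V,B+U,\Xi+f)$, and put
\[
\|x\|_\mu^2=\|V\|_N^2+\|U\|_\F^2+\|f\|_\mu^2 .
\]
Let $\cV_1,\cV_2,\cV_3$ be the subspaces in which only $V$, only $U$, or only $f$ is nonzero. Let $\cS$ be the subspace in which $(U,f)$ is normalized. Both $L$ and
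\[
\mathcal P_\mu(A',B',\Xi')=\frac\mu n\sum_r\|a_r'\|^2\|b_r'\|^2\|\xi_r'\|_\cH^2
\]
depend only on the rank-one terms. Rescaling the fixed factors in a least squares update only rescales its solution. Hence a sweep with penalty $\mu$ produces the same rank-one terms as the following three steps without normalization: minimize $L$ along $\cV_1$, then $L$ along $\cV_2$, then $L+\mathcal P_\mu$ along $\cV_3$.

Set $w_r=\|\tilde a_r\|^2/n$, so that $w_r\asymp\|\tilde a_r\|_N^2$. We will construct a quadratic form $q$ on $\cS$ such that, for all $\mu\in[\lambda,1]$ and $x\in\cS$,
\begin{align}
&c\le w_r\le C,\tag{Q1}\\
&|q(x)|\le C\|x\|_\mu^2,\qquad q_\mu(x):=q(x)+\mu\textstyle\sum_rw_r\|f_r\|_\cH^2\ge c\|x\|_\mu^2,\tag{Q2}\\
&|L(x)-L(0)-q(x)|\le C\big(\delta\|x\|_\mu+\sqrt{d_\mu}\,\|x\|_\mu^3\big)\quad\text{if }\sqrt{d_\mu}\,\|x\|_\mu\le1 .\tag{Q3}
\end{align}
We first show that these properties make a sweep contract.

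\subsection{One Sweep}

\begin{lemma}\label{lem:sweep}
Assume \textup{(Q1)--(Q3)}. There are $c_1,C_1>0$ and $\rho_1\in(0,1)$ such that the following holds. If $\mu\in[\lambda,1]$, $x\in\cS$ and $d_\mu\{q_\mu(x)+\delta^2+\mu\}\le c_1$, then the sweep from $x$ with penalty $\mu$ is uniquely defined. Its output has a rescaling $x^+\in\cS$ with
\[
q_\mu(x^+)^{1/2}\le\rho_1\,q_\mu(x)^{1/2}+C_1(\delta+\sqrt\mu).
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_\mu$. In Steps 1 and 2, $x$ denotes an arbitrary point.

\emph{Step 1: removing the scaling.} Put $s_r=u_r\T b_r$ and $s_r'=\langle f_r,\xi_r\rangle_N/\|\xi_r\|_N^2$. Note that $c\le\|\xi_r\|_N\le\|\xi_r\|_\mu\le C$. For small $\|x\|$, define $\mathcal R(x)\in\cS$ by dividing $b_r+u_r$ by $1+s_r$, dividing $\xi_r+f_r$ by $1+s_r'$, and multiplying $\tilde a_r+v_r$ by $(1+s_r)(1+s_r')$. The linear part of $\mathcal R$ is the projection onto $\cS$ given by
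\[
\Pi x=\big(v_r+(s_r+s_r')\tilde a_r,\ u_r-s_rb_r,\ f_r-s_r'\xi_r\big)_{r=1}^R .
\]
By (Q1), $\|\Pi x\|\le C\|x\|$ and $\|\mathcal R(x)-\Pi x\|\le C\|x\|^2$. On each $\cV_k$ at most one of $s_r,s_r'$ is nonzero, so (Q1) also gives $\|\Pi x\|\ge c\|x\|$ there.

Define the seminorm $|x|=q_\mu(\Pi x)^{1/2}$, with bilinear form $(\cdot,\cdot)$. By (Q2), $|x|\le C\|x\|$ everywhere, and $|x|\ge c\|x\|$ on $\cS$ and on each $\cV_k$.

For $x\in\cS$ with $\|x\|\le1$,
\[
\mathcal P_\mu(x)=\mu\sum_rw_r\{1+O(\|x\|)\}\|\xi_r+f_r\|_\cH^2=\mu\sum_rw_r\|f_r\|_\cH^2+O\big(\mu+\sqrt\mu\|x\|+\|x\|^3\big).
\]
Apply this and (Q3) at $\mathcal R(x)$, and then replace $\mathcal R(x)$ by $\Pi x$ in the quadratic forms, at a cost $O(\|x\|^3)$. For every $x$ with $\sqrt{d_\mu}\|x\|\le c$, we obtain
\begin{equation}\label{eq:approx}
\begin{split}
&|L(x)-L(0)-q(\Pi x)|+\big|L(x)+\mathcal P_\mu(x)-L(0)-|x|^2\big|\\
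&\qquad\le C\big\{\mu+(\delta+\sqrt\mu)\|x\|+\sqrt{d_\mu}\|x\|^3\big\}.
\end{split}
\end{equation}
The difference $|x|^2-q(\Pi x)$ depends only on $f$. So in each of the three updates, the objective equals $|\cdot|^2$ plus a constant, up to the error in \eqref{eq:approx}.

\emph{Step 2: the linear iteration.} Let $F_kx$ minimize $|\cdot|$ over $x+\cV_k$. The map $F_k$ is linear and does not increase $|\cdot|$. Since $F_kx-x\in\cV_k$ and $|F_kx-x|\le|x|$, we have $\|F_kx\|\le C_0\|x\|$. Put $x_0=x$ and $x_k=F_kx_{k-1}$. By orthogonality,
\[
G:=|x|^2-|x_3|^2=\sum_{k=1}^3|x_k-x_{k-1}|^2 .
\]
Write $\Pi x=e_1+e_2+e_3$ with $e_k\in\cV_k$. Then $|e_k|\le C\|\Pi x\|\le C|x|$ and $(x_k,e_k)=0$. Therefore
\[
|x|^2=\sum_k(x,e_k)=\sum_k(x-x_k,e_k)\le C\sqrt G\,|x| .
\]
Thus $|F_3F_2F_1x|\le\rho_0|x|$ for a constant $\rho_0<1$.

\emph{Step 3: the actual sweep.} Let $x$ be as in the lemma. For a small constant $\eta$, set $\Delta=\|x\|+(\delta+\sqrt\mu)/\eta$. If this is zero, use an arbitrarily small $\Delta>0$ instead. Choose $c_1$ so that $\sqrt{d_\mu}\Delta\le\eta$. On the ball $\|x'\|\le(C_0+1)^3\Delta$, the error in \eqref{eq:approx} is then at most $\omega=C\eta\Delta^2$, with $C$ independent of $\eta$.

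Let $x^{(0)}=x$, and let $x^{(k)}$ be the result of the $k$th update. Suppose $\|x^{(k-1)}\|\le(C_0+1)^{k-1}\Delta$, and put $x^\circ=F_kx^{(k-1)}$. Consider the ball $|x'-x^\circ|\le2\sqrt\omega$ in the affine space $x^{(k-1)}+\cV_k$. For small $\eta$, its points satisfy $\|x'\|\le(C_0+1)^k\Delta$. On its boundary $|x'|^2=|x^\circ|^2+4\omega$, so the objective there exceeds its value at $x^\circ$ by at least $2\omega$. The objective is a continuous convex quadratic. Its minimizers therefore form a nonempty affine set inside this ball, which must be a single point. Hence $x^{(k)}$ is unique, and
\[
|x^{(k)}-F_kx^{(k-1)}|\le2\sqrt\omega,\qquad \|x^{(k)}\|\le(C_0+1)^k\Delta .
\]
For $x^+=\mathcal R(x^{(3)})$ we conclude that
\[
|x^+|\le\rho_0|x|+6\sqrt\omega+C\Delta^2\le(\rho_0+C\sqrt\eta)|x|+C\eta^{-1/2}(\delta+\sqrt\mu),
\]
where we used $\|x\|\le C|x|$ on $\cS$. Finally, fix $\eta$ so that $\rho_1=\rho_0+C\sqrt\eta<1$.
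\end{proof}

\subsection{Cancellation of the Noise in the Loadings}

Consider case (b). Put $\zeta_i=\tilde A_i-A_i=W_i^+z_i$ and $\tilde z_i=(I-P_i)z_i$. These are independent centered Gaussian vectors with covariances $\sigma^2S_i^{-1}$ and $\sigma^2(I-P_i)$, and $y_i=W_i\tilde A_i+\tilde z_i$. For $E\in\cH^{p\times R}$ define
\[
\psi_i(E)=S_i^{-1/2}\big(W_i\T E_i\tilde A_i-E_i\T\tilde z_i\big),\quad
Q_1(E)=\frac1N\sum_i\|E_i\tilde A_i\|^2,\quad Q_2(E)=\frac1N\sum_i\|\psi_i(E)\|^2 .
\]

\begin{lemma}\label{lem:gauss}
Let $\eta>0$ be a sufficiently small constant. If $c$ in case \textup{(b)} is small enough in terms of $\eta$, then with probability at least $1-N^{-1}-e^{-d}$, property \textup{(Q1)} holds and
\begin{align}
Q_1(E)+Q_2(E)&\le C\|E\|_\lambda^2,\label{eq:G1}\\
\Big|Q_1(E)-Q_2(E)-\frac1N\sum_i\|(I-P_i)E_iA_i\|^2\Big|&\le\eta\|E\|_\lambda^2,\label{eq:G2}\\
\Big|\frac1N\sum_i\sum_{t\in T_i}\tilde A_{ir}\,g(t)\,u\T\tilde z_{it}\Big|&\le C\delta\|u\|\|g\|_\lambda\label{eq:G3}
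\end{align}
for all $E\in\cH^{p\times R}$, $u\in\RR^p$, $g\in\cH$ and $r\in[R]$. The constants in \textup{(Q1)}, \eqref{eq:G1} and \eqref{eq:G3} do not depend on $\eta$.
\end{lemma}

\begin{proof}
\emph{Expectations.} By the independence of $\zeta_i$ and $\tilde z_i$,
\begin{align*}
\EE\|E_i\tilde A_i\|^2&=\|E_iA_i\|^2+\sigma^2\|E_iS_i^{-1/2}\|_\F^2,\\
\EE\|\psi_i(E)\|^2&=\|P_iE_iA_i\|^2+\sigma^2\|P_iE_iS_i^{-1/2}\|_\F^2+\sigma^2\|(I-P_i)E_iS_i^{-1/2}\|_\F^2 .
\end{align*}
The terms in $\sigma^2$ cancel in the difference, which equals $\|(I-P_i)E_iA_i\|^2$. Since $\sigma^2\le\kappa m$, both $\EE Q_1(E)$ and $\EE Q_2(E)$ are at most $C\|E\|_N^2$.

\emph{Uniform deviations.} Project each entry of $E$, in $\cH$, onto the span of $\{\KK(\cdot,t):t\in T\}$. This preserves every $E_i$ and does not increase $\|E\|_\lambda$. We may thus work in a Euclidean space of dimension at most $pRN$, with norm $\|\cdot\|_\lambda$. By the definition of $d_\lambda$, we have $\|E_i\|_\F^2\le m_id\|E\|_\lambda^2$, and any orthonormal basis $(E^l)$ satisfies $\sum_l\|E_i^l\|_\F^2\le m_ipRd$.

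Each of $Q_1,Q_2$ has the form $\sum_i\|(M_i+\Gamma_i)E\|^2$. Here the linear maps $M_i$ are deterministic, the $\Gamma_i$ are independent centered Gaussian linear maps, and
\[
\|M_iE\|^2\le \frac CN\|E_i\|_\F^2,\qquad \EE\|\Gamma_iE\|^2\le \frac{C\sigma^2}{mN}\|E_i\|_\F^2 .
\]
With $\theta=\sigma^2pd/N$, it follows that
\[
\Big\|\sum_iM_i\T M_i\Big\|\le C,\quad \|M_i\|^2\le\frac{Cmd}N,\quad \Big\|\sum_i\EE\Gamma_i\T\Gamma_i\Big\|\le\frac{C\sigma^2}m\le C,\quad \EE\|\Gamma_i\|_\F^2\le C\theta .
\]
Let $\bar\Gamma_i=\Gamma_i\mathbf 1\{\|\Gamma_i\|_\F^2\le C'\theta\ell\}$, which is centered by symmetry. For large $C'$, (T3) gives $\mathbb P(\bar\Gamma_i\ne\Gamma_i)\le e^{-4\ell}$. By the Cauchy--Schwarz inequality and $\EE\|\Gamma_i\|_\F^4\le C\theta^2$, truncation changes $\sum_i\EE\Gamma_i\T\Gamma_i$ by at most $Cn\theta e^{-2\ell}\le C\theta$.

We apply (T1) twice, with $u=C\ell$. For $M_i\T\bar\Gamma_i$, take $b=C\sqrt{\theta\ell}$ and $v=C\theta$; the two variance sums are bounded by $C\theta$ and by $C(md/N)(\sigma^2/m)\le C\theta$. For $\bar\Gamma_i\T\bar\Gamma_i-\EE\bar\Gamma_i\T\bar\Gamma_i$, take $b=v=C\theta\ell$. Since $\theta\ell^3\le c$, with probability at least $1-N^{-1}$ we have, for $j=1,2$ and all $E$,
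\begin{equation}\label{eq:dev}
|Q_j(E)-\EE Q_j(E)|\le C\sqrt{\theta\ell^3}\,\|E\|_\lambda^2\le(\eta/2)\|E\|_\lambda^2 .
\end{equation}
This proves \eqref{eq:G1} and \eqref{eq:G2}. For (Q1), let $E$ have $r$th column $\xi_rb_r$ and all other columns zero. By Assumption~\ref{as:size}, $Q_1(E)\asymp w_r$, $\EE Q_1(E)\asymp1$ and $\|E\|_\lambda\le C$. So \eqref{eq:dev} gives (Q1).

\emph{The linear term.} Condition on $\tilde A$, and suppose that \eqref{eq:dev} holds for $j=1$; this event depends only on $\tilde A$. The map $F:g\mapsto(N^{-1/2}\tilde A_{ir}g(t))_{i,t}$ then satisfies $\|F\|\le C$ and $\|F\|_\F^2\le d\|\tilde a_r\|_N^2\le Cd$. View an array $v=(v_{it})$ as a $p\times N$ matrix, and put $\Lambda(v)=N^{-1/2}\|vF\|$. This function is convex and $CN^{-1/2}$-Lipschitz. Inequality \eqref{eq:G3} says that $\Lambda(\tilde z)\le C\delta$.

Conditionally, $\tilde z$ has the law of $((I-P_i)z_i')_i$, where $z'$ is a fresh copy of $z$. Adding the independent centered array $(P_iz_i')_i$ cannot decrease the mean of $\Lambda$, by Jensen's inequality. Thus (T3) gives
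\[
\EE[\Lambda(\tilde z)\mid\tilde A]\le\EE[\Lambda(z')\mid\tilde A]\le C\sigma\sqrt{(p+d)/N}=C\delta .
\]
Gaussian concentration with $u=d+\log R$ and a union bound over $r$ complete the proof.
\end{proof}

\subsection{Completion of the Proof}

\emph{Properties \textup{(Q1)--(Q3)} in case \textup{(b)}.} Work on the event of Lemma~\ref{lem:gauss}. Completing the square gives
\begin{equation}\label{eq:Q}
\begin{split}
Q(V,E)&:=\|E\cdot\tilde A+W\cdot V\|_N^2-2\langle\tilde z,E\cdot V\rangle_N\\
&=Q_1(E)-Q_2(E)+\frac1N\sum_i\|S_i^{1/2}V_i+\psi_i(E)\|^2 .
\end{split}
\end{equation}
The eigenvalues of $S_i$ are of order $m_i$, so \eqref{eq:G1} implies $|Q(V,E)|\le C(\|V\|_N^2+\|E\|_\lambda^2)$. Define $q(x)=Q(V,\dot W)$. Since $\|\dot W\|_\lambda\le C(\|U\|_\F+\|f\|_\lambda)$, the first part of (Q2) follows.

Let $J$ denote the last term of \eqref{eq:Q} at $E=\dot W$. For small $\eta$, \eqref{eq:G2}, (Q1) and Assumption~\ref{as:gap} give
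\[
q_\lambda(x)\ge c\big(\|U\|_\F^2+\|f\|_\lambda^2\big)+J .
\]
Also $\|V\|_N^2\le C\{J+Q_2(\dot W)\}$. With \eqref{eq:G1}, this proves (Q2) for $\mu=\lambda$. It then holds for larger $\mu$ by (Q1).

At the point $x$, the matrix $W$ becomes $W+E$, where $E=\dot W+[f_ru_r]_{r=1}^R$. The residual is $\tilde z-E\cdot\tilde A-W\cdot V-E\cdot V$. Since $W_i\T\tilde z_i=0$,
\[
L(x)-L(0)=Q(V,E)-2\langle\tilde z,E\cdot\tilde A\rangle_N+2\langle E\cdot\tilde A+W\cdot V,E\cdot V\rangle_N+\|E\cdot V\|_N^2 .
\]
Let $\sqrt{d_\mu}\|x\|_\mu\le1$. Then $\|E-\dot W\|_\mu\le\|x\|_\mu^2$, so $|Q(V,E)-q(x)|\le C\|x\|_\mu^3$. The second term is at most $C\delta\|x\|_\mu$ in absolute value, by \eqref{eq:G3} applied to $(u_r,\xi_r)$, $(b_r,f_r)$ and $(u_r,f_r)$. Finally,
\[
\|E\cdot V\|_N\le\sqrt{d_\mu}\,\|E\|_\mu\|V\|_N\le C\sqrt{d_\mu}\,\|x\|_\mu^2,
\]
so the last two terms are $O(\sqrt{d_\mu}\|x\|_\mu^3)$. This proves (Q3).

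\emph{Case \textup{(a)}.} With $z=0$ and $\tilde A=A$, the conclusions of Lemma~\ref{lem:gauss} hold deterministically. The argument above then gives a form $q$ satisfying (Q1)--(Q3) with $\delta=0$. Restoring $z$ adds $-2\langle z,E\cdot A+W\cdot V+E\cdot V\rangle_N$ to $L(x)-L(0)$. In the range of (Q3), this is $O(\|z\|_N\|x\|_\mu)$. So the same $q$ works with $\delta=\|z\|_N$.

\emph{Iteration.} In both cases $d_\lambda\delta^2\le c$. Set $\rho=(1+\rho_1)/2$. The first sweep ignores the initial loadings, so we may take $V=0$ and apply $\mathcal R$. This gives a starting point $x_0\in\cS$ with $\|x_0\|_{\lambda_0}\le C\varepsilon_0$. Let $x_h\in\cS$ be the successive outputs of Lemma~\ref{lem:sweep}, and put $e_h=q_{\lambda_h}(x_h)^{1/2}$. Since $q_\mu$ is nondecreasing in $\mu$, we have $e_h\le\rho_1e_{h-1}+C_1(\delta+\sqrt{\lambda_h})$ for as long as the lemma applies. Using $\sqrt{\lambda_j}\le\rho^{-(h-j)}\sqrt{\lambda_h}$ for $j\le h$, we get
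\begin{equation}\label{eq:rec}
e_h\le\rho_1^he_0+\frac{C_1\delta}{1-\rho_1}+\frac{C_1\sqrt{\lambda_h}}{1-\rho_1/\rho}.
\end{equation}
The monotonicity of $d_\mu$ and of $\mu d_\mu$ gives
\[
d_{\lambda_{h+1}}\le\min\{d_\lambda,\ \rho^{-2(h+1)}d_{\lambda_0}\},\qquad d_{\lambda_{h+1}}\lambda_h\le\rho^{-2}d_{\lambda_0}\lambda_0 .
\]
Hence \eqref{eq:rec} implies
\[
d_{\lambda_{h+1}}(e_h^2+\delta^2+\lambda_{h+1})\le C\{d_{\lambda_0}(\varepsilon_0^2+\lambda_0)+d_\lambda\delta^2\}\le c_1
\]
when $c$ is small. So the lemma applies to the next sweep, and \eqref{eq:rec} holds for all $h$ by induction. Since $\varepsilon_h\le\|x_h\|_{\lambda_h}\le Ce_h$, this proves \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop:rate}}

The operator $K$ is self-adjoint, and $\langle g,Kg\rangle=\EE\big[(\EE[g(\mathsf t)\mid\mathsf i])^2\big]$ lies in $[0,\|g\|^2]$. Thus $\varrho=0$ exactly when $\mathsf i$ and $\mathsf t$ are independent. Because the weights have product form, this means that all $T_i$ are equal. Likewise, $\varrho=1$ exactly when some nonzero centered $g$ is constant on each $T_i$, that is, when the graph is disconnected. In that case, for a small such $g$, the factors $a_i/(1+g|_{T_i})$, $b$ and $\xi(1+g)$ fit the data exactly. They form a fixed point, so $g_h=g$ for all $h$.

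Now let $0<\varrho<1$, and start from $b$ and $\xi(1+g)$ with $g$ small and centered. The first update gives loadings proportional to $a_i(1+e_i)$, where
\[
1+e_i=\frac{\EE[1+g(\mathsf t)\mid\mathsf i=i]}{\EE[(1+g(\mathsf t))^2\mid\mathsf i=i]}=1-\EE[g(\mathsf t)\mid\mathsf i=i]+O(\|g\|^2).
\]
The second gives a multiple of $b$. Since the kernel matrix is invertible, the third is solved separately at each $t\in T$, and gives a multiple of
\[
\xi(t)\,\frac{\EE[1+e_{\mathsf i}\mid\mathsf t=t]}{\EE[(1+e_{\mathsf i})^2\mid\mathsf t=t]}=\xi(t)\{1+Kg(t)+O(\|g\|^2)\}.
\]
As $Kg$ is centered, $g_{h+1}=Kg_h+O(\|g_h\|^2)$. In particular, $g_h\to0$ from any small start.

Let $P$ project onto the top eigenspace of $K$. The other eigenvalues lie in $[0,\varrho)$, so the cone $\|(I-P)g\|\le\|Pg\|$ is invariant near zero. From any small nonzero $g_0$ in this cone, $\|Pg_{h+1}\|/\|Pg_h\|\to\varrho$. Hence $\|g_h\|^{1/h}\to\varrho$. \qed

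\section{Proof of Theorem~\ref{thm:random}}

\subsection{The Design}

Group the visits of subject $i$, in their order of sampling, into $\lfloor m_i/2\rfloor\ge m_i/3$ disjoint pairs $(t,t')$. Call a pair \emph{anchored} if $t\in\mathcal A$. Let $\cG$ be the set of subjects for which at least a fraction $1/(2\kappa)$ of the pairs are anchored. Each $i\in\cG$ has at least $m_i/(6\kappa)$ anchored pairs. With $\bar\xi_r=\xi_r/\|\xi_r\|_\Lt$, it follows that
\begin{equation}\label{eq:good}
\frac1{m_i}\sum_{t\in T_i}\bar\xi_r(t)^2\ge\frac1{6\kappa^5}=4\tau\qquad(i\in\cG,\ r\in[R]).
\end{equation}

\begin{lemma}\label{lem:design}
Suppose that Assumption~\ref{as:random} holds and $D_\lambda\ell\le cN$. With probability at least $1-C/n$, the following hold for the data restricted to any set $\cN\supseteq\cG$ of subjects:
\begin{itemize}
\item[(i)] $|\cN|\ge cn$, and $\sum_{i\in\cN}A_{ir}^2\ge cn$ for all $r$;
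\item[(ii)] $\|f\|_\mu\asymp\|f\|_{*,\mu}$ for all $f\in\cH$ and $\mu\ge\lambda$, and hence $d_\mu\le CD_\mu$;
\item[(iii)] Assumption~\ref{as:gap} holds at level $\lambda$, with $\kappa$ replaced by $C$.
\end{itemize}
The constants depend only on $(R,\kappa,\KK)$.
\end{lemma}

\begin{proof}
The fraction of anchored pairs of a subject lies in $[0,1]$ and has mean at least $1/\kappa$. So the subjects belong to $\cG$ independently, each with probability at least $1/(2\kappa)$. By Chebyshev's inequality, with probability at least $1-C/n$,
\begin{equation}\label{eq:Agood}
\frac1n\sum_{i\in\cG}A_iA_i\T\succeq\frac{I}{4\kappa^2}.
\end{equation}
This gives (i). In particular, the number of visits in $\cN$ is comparable to the full count $N$, by which we normalize sums below. Call the anchored pairs of subjects in $\cG$ \emph{usable}. There are at least $cN$ of them. Given the first times of all pairs, their second times are independent and uniform.

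We use (T2) three times, each with a constant $\eta$, $b\le CD_\lambda/N$ and $\operatorname{tr}\Sigma\le CpD_\lambda$. Each use therefore fails with probability at most $1/N$. The first two are on $(\cH,\|\cdot\|_{*,\lambda})$, over all visits and, conditionally, over the usable pairs. They give, for all $f$,
\[
\frac1N\sum_{i=1}^n\sum_{t\in T_i}f(t)^2\le2\|f\|_{*,\lambda}^2,\qquad \frac1N\sum_{\text{usable}}f(t')^2\ge c\|f\|_\Lt^2-\eta\|f\|_{*,\lambda}^2 .
\]
For small $\eta$, these imply (ii).

For (iii), write $U=BM+U^\perp$ with $B\T U^\perp=0$. Then
\[
\dot W(t)A_i=U^\perp(A_i*\Xi(t))+Bg_i(t),\qquad g_{ir}=A_{ir}f_r+\sum_sM_{rs}A_{is}\xi_s,
\]
while $W(t)v=B(v*\Xi(t))$ for $v\in\RR^R$. Consequently,
\[
\|(I-P_i)\dot W_iA_i\|^2\ge\sum_{t\in T_i}\|U^\perp(A_i*\Xi(t))\|^2+\frac1\kappa\sum_r\min_{v\in\RR}\sum_{t\in T_i}\{g_{ir}(t)-v\xi_r(t)\}^2 .
\]
For any $g$ and $v$, the Cauchy--Schwarz inequality gives
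\[
\{\xi_r(t)g(t')-\xi_r(t')g(t)\}^2\le2\kappa^2\big[\{g(t)-v\xi_r(t)\}^2+\{g(t')-v\xi_r(t')\}^2\big].
\]
Hence $\mathcal I\ge c\Psi$ for every $\cN\supseteq\cG$, where
\[
\Psi(U,f)=\frac1N\sum_{\text{usable}}\Big[\|U^\perp(A_i*\Xi(t'))\|^2+\sum_r\{\xi_r(t)g_{ir}(t')-\xi_r(t')g_{ir}(t)\}^2\Big].
\]
Relative to $\|U\|_\F^2+\|f\|_{*,\lambda}^2$, each summand, including the factor $1/N$, has norm at most $CD_\lambda/N$ and rank at most $p+R$. Let $\bar\Psi$ be the expectation of $\Psi$ over the second times. The third use of (T2) gives
\begin{equation}\label{eq:Psi}
\Psi(U,f)\ge\tfrac12\bar\Psi(U,f)-\eta\big(\|U\|_\F^2+\|f\|_{*,\lambda}^2\big)\quad\text{for all }(U,f).
\end{equation}

Let $\Pi_r$ be the $\Lt$ projector onto the orthogonal complement of $\xi_r$. For $t\in\mathcal A$,
\[
\int_0^1\{\xi_r(t)g(t')-\xi_r(t')g(t)\}^2\,dt'\ge\kappa^{-2}\|\Pi_rg\|_\Lt^2 .
\]
Also $\Pi_rg_{ir}=A_{ir}\Pi_rf_r+\sum_{s\ne r}A_{is}M_{rs}\Pi_r\xi_s$, and $\|\Pi_r\xi_s\|_\Lt\ge c$ for $s\ne r$. By \eqref{eq:Agood}, any elements $e_1,\dots,e_R$ of a Hilbert space satisfy $n^{-1}\sum_{i\in\cG}\|\sum_sA_{is}e_s\|^2\ge c\sum_s\|e_s\|^2$. Applying this to $\Pi_rg_{ir}$, and also with $e_s=\xi_su_s^\perp$, yields
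\[
\bar\Psi(U,f)\ge c\Big(\|U^\perp\|_\F^2+\sum_{r\ne s}M_{rs}^2+\sum_r\|\Pi_rf_r\|_\Lt^2\Big).
\]
Now let $(U,f)$ be normalized for the data in $\cN$. Then
\[
\|u_s\|\le\|u_s-M_{ss}b_s\|\le\|u_s^\perp\|+\sum_{r\ne s}|M_{rs}| .
\]
In the same way, the empirical norm of $f_r$ is at most that of $\Pi_rf_r$, which is at most $C\|\Pi_rf_r\|_{*,\lambda}$ by (ii). Moreover $\|\Pi_rf_r\|_\cH\le\|f_r\|_\cH+C\|f_r\|_\Lt\le C\|f_r\|_\cH$. Thus
\[
\bar\Psi(U,f)+\lambda\|f\|_\cH^2\ge c\big(\|U\|_\F^2+\|f\|_\lambda^2\big).
\]
Together with (ii), and \eqref{eq:Psi} for small $\eta$, this proves (iii).
\end{proof}

\subsection{The Initialization}

\begin{lemma}\label{lem:init}
Let Assumption~\ref{as:random} hold with $\sigma^2\le\kappa m$, and let $\lambda_0$ be sufficiently small in terms of $\kappa$. There is $c=c(R,\kappa,\KK,\beta,\lambda_0)>0$ such that the following holds if $n^{-1}+\sigma^2p/N\le c$. With probability at least $1-\beta/3$, after a permutation and sign changes,
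\[
\|b_r^{(0)}-b_r\|+\|\xi_r^{(0)}-\bar\xi_r\|_{*,\lambda_0}\le C_\kappa\sqrt{\lambda_0}\qquad(r\in[R]),
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Constants other than $C_\kappa$ may depend on $(R,\kappa,\KK,\beta,\lambda_0)$. Let $\gamma_r=\int_0^1\xi_r\phi\in\RR^k$. By Mercer's theorem,
\begin{equation}\label{eq:mercer}
\|\xi_r-\gamma_r\T\phi\|_{*,\lambda_0}^2\le2\kappa^2\lambda_0,\qquad \|v\T\phi\|_{*,\lambda_0}^2\le2\|v\|^2\quad(v\in\RR^k).
\end{equation}
Since $\|\xi_r\|_\Lt\ge\kappa^{-3/2}$, the norms of the $\gamma_r$ and the sines of their pairwise angles are bounded below when $\lambda_0$ is small.

Let $\mathbf M=n^{-1}\sum_i\operatorname{vec}(Y_i')\operatorname{vec}(Y_i'')\T$. Write $\mathbf M=n^{-1}(X'+Z')(X''+Z'')\T$, where the $pk\times n$ matrices $X',X''$ hold the signal and $Z',Z''$ hold the noise. The columns of $X'$ and $X''$ are independent and bounded. So $n^{-1}X'(X'')\T$ has mean $\EE\mathbf M$ and mean squared Frobenius deviation at most $C/n$. Given the times and the split, the columns of $Z'$ and $Z''$ are independent centered Gaussian vectors with covariances at most $C(\sigma^2/m)I$. A union bound over $1/4$-nets of the unit spheres gives, with probability at least $1-\beta/9$,
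\begin{gather*}
\|Z''\|\le C\sigma\sqrt{(n+p)/m}\le C\sqrt n,\qquad \|X'(Z'')\T\|\le C\sigma\sqrt{p/m}\,\|X'\|,\\
\|Z'(X''+Z'')\T\|\le C\sigma\sqrt{p/m}\,\|X''+Z''\| .
\end{gather*}
Hence, with probability at least $1-2\beta/9$,
\[
\|\mathbf M-\EE\mathbf M\|\le\epsilon:=C\big(n^{-1/2}+\sigma\sqrt{p/N}\big).
\]

Put $G_g=\operatorname{diag}(\gamma_r\T g)$ and $\Sigma_A=A\T A/n$. The two parts of each $T_i$ are independent, and $\EE Y_i'=\EE Y_i''=\sum_rA_{ir}b_r\gamma_r\T$. For fixed $g,g'$, it follows that $\EE M(g,g')=BG_g\Sigma_AG_{g'}B\T$. With probability at least $1-\beta/9$, we have $\|g\|,\|g'\|\le C$, and the numbers
\[
|\gamma_r\T g|,\qquad |\gamma_r\T g'|,\qquad |(\gamma_r\T g)(\gamma_s\T g')-(\gamma_s\T g)(\gamma_r\T g')|\quad(r\ne s)
\]
are all at least $1/C$. Indeed, the last is distributed as $\|\gamma_r\|\|\gamma_s\|\sin\angle(\gamma_r,\gamma_s)$ times the absolute determinant of a standard Gaussian $2\times2$ matrix.

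On these events, $BG_{g'}\Sigma_AG_{g'}B\T$ has rank $R$ and its nonzero singular values are bounded below. The pseudoinverse is Lipschitz on rank-$R$ matrices with this property. For small $\epsilon$ we therefore have
\[
\|H-H_0\|\le C\epsilon,\qquad H_0=BG_gG_{g'}^{-1}B^+ .
\]
The nonzero eigenvalues of $H_0$ are bounded, and are separated from each other and from zero by a constant. Their eigenvectors are the $b_r$. Completing $B$ by an orthonormal basis of the complement of its range diagonalizes $H_0$ with bounded condition number. The resolvent of $H_0$ is thus bounded by $C$ on small circles of constant radius around its eigenvalues. So the corresponding spectral projectors of $H$ and $H_0$ differ by at most $C\epsilon$. The $R$ leading eigenvalues of $H$ are consequently simple and real, and $\|b_r^{(0)}-b_r\|\le C\epsilon$ after a permutation and sign changes.

It follows that $v_r\T$ is within $C\epsilon$ of row $r$ of $B^+$. The matrix in Step 4 of Algorithm~\ref{alg:full} is then within $C\epsilon$ of $(\Sigma_A)_{rr}\gamma_r\gamma_r\T$. Before rounding, $\hat\gamma_r$ is thus within $C\epsilon$ of $\pm\gamma_r/\|\gamma_r\|$. Choose $c$ so that these errors are at most $\sqrt{\lambda_0}$. Rounding adds at most $\sqrt{\lambda_0}$, and \eqref{eq:mercer} completes the proof.
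\end{proof}

\subsection{Completion of the Proof}

The unit ball of $\cH$ is equicontinuous because $\KK$ is continuous. Its elements with $\|f\|_\Lt^2\le\mu$ therefore tend to zero uniformly as $\mu\to0$. Hence $\mu D_\mu\to0$.

Call a set $\cN$ \emph{regular} if $\cN\supseteq\cG$ and $m_i^{-1}\sum_{t\in T_i}\bar\xi_r(t)^2\ge\tau/4$ for all $i\in\cN$ and all $r$. By the Schur product theorem,
\[
S_i=(B\T B)*\sum_{t\in T_i}\Xi(t)\Xi(t)\T\succeq\kappa^{-1}\operatorname{diag}\Big(\sum_{t\in T_i}\xi_r(t)^2\Big)_{r=1}^R .
\]
So, on the event of Lemma~\ref{lem:design}, every regular set satisfies Assumptions~\ref{as:size} and~\ref{as:gap} with a constant $\kappa'=\kappa'(R,\kappa,\KK)\ge\kappa$. Let $\rho$ be the constant of Theorem~\ref{thm:main} for $\kappa'$.

On the events of Lemmas~\ref{lem:design} and~\ref{lem:init}, we have
\[
\|\xi_r^{(0)}-\bar\xi_r\|_\infty^2\le C\lambda_0D_{\lambda_0},\qquad d_{\lambda_0}(\varepsilon_0^2+\lambda_0)\le C\lambda_0D_{\lambda_0},
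\]
the second for every $\cN\supseteq\cG$. Here $C$ does not depend on $\lambda_0$. Fix $\lambda_0$ so small that the first bound is at most $\tau/4$ and the second meets the requirement of Theorem~\ref{thm:main}. By \eqref{eq:good} and the triangle inequality, the set selected in Step 5 is regular. The run in Step 6 is then admissible.

The selected set depends on the noise. Because of the rounding, however, $\Xi^{(0)}$ lies in a deterministic set of some constant size $J_0$. Given the visit times, there are at most $J_0$ candidates for $\cN$, and whether a candidate is regular depends only on the times. Apply Theorem~\ref{thm:main}(b) to each regular candidate with $d=C'D_\lambda$, where $C'$ is so large that $d\ge d_\lambda$ and $J_0e^{-d}\le\beta/3$. Its conditions follow from \eqref{eq:size} for small $c$, as do those of both lemmas when $n\ge C$. The total failure probability is at most $2\beta/3+C(1+J_0)/n\le\beta$ for large $n$.

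For $h\ge C\log(1/\lambda)$ we have $\lambda_h=\lambda$ and $\rho^{2h}\varepsilon_0^2\le\lambda$. Then \eqref{eq:main} gives $\varepsilon_h^2\le C\{\lambda+\sigma^2(p+D_\lambda)/N\}$. By Lemma~\ref{lem:design}(ii), $\err(\hat B,\hat\Xi)\le C\varepsilon_h^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Partition the subjects into $R$ groups of size at least $n/(2R)$, and let $a_r$ be the indicator of group $r$. Let $e_1,\dots,e_p$ be the standard basis of $\RR^p$. For $r\ge2$, put $b_r=e_r$ and $\xi_r(t)=(1+t)^{r-1}$. Set
\[
s=c_0\sigma/\sqrt N,\qquad J=\big\lceil(N/\sigma^2)^{1/(2\nu+1)}\big\rceil,\qquad M=p-R+J .
\]
Take a smooth function $\varphi$ with compact support in $(0,1)$, mean zero and unit $\Lt$ norm. Put $\varphi_j(t)=\sqrt J\varphi(Jt-j+1)$ for $j\in[J]$. For $\omega\in\{\pm1\}^M$, define
\[
\xi_1^\omega=1+s\sum_{j=1}^J\omega_j\varphi_j,\qquad b_1^\omega=\sqrt{1-(p-R)s^2}\;e_1+s\sum_{j=1}^{p-R}\omega_{J+j}\,e_{R+j}.
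\]
We have $(p-R)s^2\le c_0^2$ and $\|\xi_1^\omega-1\|_\cH\le CsJ^{\nu+1/2}\le Cc_0$. All these parameters therefore lie in $\Theta_\kappa$ when $c_0$ is small and $\kappa_0$ is large.

The sine of the angle between two lines is $2^{-1/2}$ times the Hilbert--Schmidt distance between their projectors. So $\sqrt{\err}$, viewed as a function of two parameter values, is a pseudometric. Between two vertices $\omega$ and $\omega'$, the identity permutation is optimal for small $c_0$. The $b_1^\omega$ have a common norm, as do the $\xi_1^\omega$, and they lie close to $e_1$ and to $1$, respectively. Hence the error between the two vertices is at least $cs^2\operatorname{Ham}(\omega,\omega')$, where $\operatorname{Ham}$ is the Hamming distance.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the data is at most $CNs^2/\sigma^2=Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$. By Assouad's lemma \cite[Theorem~2.12]{Tsy}, every estimator $\hat\omega$ then has $\EE_\omega\operatorname{Ham}(\hat\omega,\omega)\ge M/4$ for some $\omega$. Since $\operatorname{Ham}\le M$, this implies $\mathbb P_\omega\{\operatorname{Ham}(\hat\omega,\omega)\ge M/8\}\ge1/8$.

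Apply this to the vertex $\hat\omega$ nearest to $(\hat B,\hat\Xi)$. By the triangle inequality, $\err(\hat B,\hat\Xi)\ge cs^2M$ with probability at least $1/8$. Finally, $M\ge(p+J)/(R+1)$, so $s^2M$ is at least a constant multiple of \eqref{eq:rate}. \qed

\end{document}
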